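# Anycost, Any Function: The Depth Cost of Weight Sharing in Elastic Federated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** AnycostFL lets every edge device train a uniformly narrowed copy of one global network, at whatever width its budget allows. We ask how strongly this weight sharing ties the sub-models together. For ReLU networks we show that, asymptotically, the only tie is the number of parameters. Given shrinking factors $\alpha_1<\dots<\alpha_K$, let $\Lambda=\max_r\sum_{s\le r}\alpha_s/\alpha_r$. Any $K$ unrelated networks of depth $L$ and almost the prescribed widths can be reproduced, to any accuracy, by the sub-models of one network of depth at most $\min\{K,8\Lambda\}L+3$. This holds even if consecutive widths differ by a single channel. When the shrinking factors are bounded below and $K,L$ grow, the optimal depth is $(1+o(1))\Lambda L$, with a vanishing fraction of spare channels. For deep linear networks, a rank inequality characterizes the invertible families of sub-models exactly. We also give an explicit depth beyond which, at every minimizer of the training objective, the global model can be determined by the full-width devices alone.

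## I. Introduction

Federated learning (FL) trains one model on data that remain on many devices [2]. Since the devices differ in computing power, several systems send each of them a narrower version of the global network [4], [5]. The AnycostFL framework of Li et al. [1] takes this idea furthest. It sorts the channels, shrinks all hidden layers by the same ratio, and lets each device compute its own ratio from its latency and energy budgets. The number of widths in use can therefore be as large as the number of devices, and two widths can be arbitrarily close.

The design relies on the sub-models being related. The analysis in [1] assumes that training a shrunk model amounts to shrinking a trained model, and its experiments find that the sub-models of the final network are all accurate. A small example shows that such a relation is not automatic. Take two linear layers
$$V_1=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad V_2=\begin{pmatrix}1&-2\\0&1\end{pmatrix}.$$
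The sub-model of width one multiplies the first input by $1$, while the full model multiplies it by $-1$.

This observation leads to our question: *which families of functions are the sub-models of a single elastic network?* With one hidden layer, neighboring sub-models differ by a few neurons. In a deep network, the added channels can also change what the inherited channels compute. On the other hand, almost every weight must serve many sub-models at once, and the server supplies no signal that tells them apart.

The contributions of this paper are the following.

- We prove that storing $K$ arbitrary ReLU networks of depth $L$ as nested sub-models needs depth about $\Lambda L$. We match this within a factor of about $8$, using at most six spare channels in the range $\alpha\ge1/4$ of [1].
- We attain the optimal constant $1$ when there are many widths, which is the regime of AnycostFL.
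- We characterize the invertible families of sub-models of a deep linear network.
- We show that the outermost channels can overwrite a given narrower network. We deduce a condition under which narrow devices have no effect on the optimal global model.

Section II reviews earlier work and Section III describes the model. Section IV contains the results, and Section V evaluates them on common width profiles. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

*Nested Sub-Model Training.* Slimmable networks [3], HeteroFL [4] and FjORD [5] train nested widths jointly. General convergence analyses bound the difference between a sub-model and the full model by assumption [6], [7]. The results we know on what nested sub-models can represent concern factorized linear models, where nested training recovers the truncated singular value decompositions [5], [8], [9]. In particular, Zaccone et al. [9] formulate the goal of one parameter vector that is optimal at every budget, and prove that it is met for a product of two matrices. Kazantsev et al. [10] train only the weights that each width adds, and point out that a common minimizer for all widths is an extra assumption. We treat nonlinear networks of any depth, with unrelated targets at all widths.

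*Expressive Power of Adaptation.* The closest results concern changing one frozen network into one target. Giannou et al. [11] do so by tuning normalization layers. Zeng and Lee [12] show that, under a nonsingularity condition, new biases and updates of rank about $nL/H$ adapt a network of width $n$ and depth $H$ to a target of depth $L$. We borrow from these papers the use of large biases to make a ReLU layer affine, and Theorem 5 is a counterpart of [12] for added channels. Reasoning one network at a time costs depth of order $nL$ when a bounded number of channels is added. Theorem 2 needs only $2L+3$ for two such widths, because it designs them together.

Approximate storage of many models with external keys is studied in [13], and behavior triggered by compression is demonstrated experimentally in [14]. We also use the familiar device of reserving channels as registers [15]. Our lower bound is a functional-dimension argument in the spirit of [16].

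## III. Sub-Models of AnycostFL

This section fixes the model for the three operations of [1] that concern the network structure. Gradient compression does not affect what a network can represent, so we leave it out.

### A. Elastic Model Shrinking

Inputs lie in $\mathcal X=[0,1]^d$ with $d\ge2$. A network $\boldsymbol w$ of width $n$ and depth $H$ computes
$$z_0=x,\qquad z_t=(V_tz_{t-1}+b_t)_+\in\mathbb R^n\quad(1\le t\le H),$$
and outputs $v^\top z_H+c$. Let $\mathcal N(n,H)$ be the set of functions on $\mathcal X$ obtained in this way.

The sub-model of width $k$ keeps the first $k$ channels of every hidden layer. Its function is denoted by $f_{\boldsymbol w}^k$, and its shrinking factor is $\alpha=(k/n)^2$. The widths in use are $k_1<\dots<k_K=n$, with factors $\alpha_1<\dots<\alpha_K=1$. We write $V^{[k]}$ for the leading $k\times k$ submatrix of $V$ and call it a *corner*. For a vector, the same notation keeps the first $k$ entries.

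### B. Channel Sorting

The server orders the channels by the L2 norm of their incoming parameters, among which we count the bias. This does not restrict the family $(f_{\boldsymbol w}^k)_k$. Multiplying the incoming parameters of a channel by $\lambda>0$ and its outgoing weights by $1/\lambda$ changes no sub-model. A channel whose incoming parameters all vanish can first be given bias $-1$. Rescaling layers $1,\dots,H$ in turn then makes the norms strictly decreasing in every layer. All networks below may thus be taken to be sorted already.

### C. All-in-One Aggregation

Let device $i$ have width $k(i)$, aggregation coefficient $p_i>0$ and loss $F_i$. We regard $F_i$ as a nonnegative functional of the predictor that is continuous in the uniform norm. Define
$$\Phi(\boldsymbol w)=\sum_ip_iF_i\big(f_{\boldsymbol w}^{k(i)}\big).\tag{1}$$
The server averages each element over the set $\mathcal I_j$ of devices that hold it. With one local gradient step of size $\eta$, element $j$ moves by $-\eta\,\partial_j\Phi/\sum_{i\in\mathcal I_j}p_i$. For a fixed channel order, training is therefore preconditioned gradient descent on $\Phi$.

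## IV. Theoretical Analysis

We first define the depth at which the sub-models become independent. We then give two lemmas, determine this depth, and derive the consequences for the global model.

### A. Problem Formulation

Each sub-model may have $\sigma$ more channels than its target. Whenever $\sigma$ appears, we assume $k_1-\sigma\ge d+2$.

**Definition 1 (Required depth).** $H^*(L,\sigma)$ is the least $H$ with the following property. For all targets $\varphi_r\in\mathcal N(k_r-\sigma,L)$ and every $\epsilon>0$, some network $\boldsymbol w$ of width $n$ and depth $H$ satisfies
$$\sup_{x\in\mathcal X}\big|f_{\boldsymbol w}^{k_r}(x)-\varphi_r(x)\big|\le\epsilon,\qquad r=1,\dots,K.$$

**Definition 2 (Load).** The load of the widths is
$$\Lambda=\max_{r}\frac{\alpha_1+\dots+\alpha_r}{\alpha_r}.$$
It satisfies $\max\{1,\alpha_1K\}\le\Lambda\le K$.

### B. Key Lemmas

A sub-model can detect its own width and choose its biases accordingly. The next definition records what this allows.

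**Definition 3 (Programmed network).** Fix integers $a,g\ge0$, and let $m_r=k_r-(a+g+1)\ge d$. A programmed network with $T$ layers consists of codes $\chi_1,\dots,\chi_K\in\mathbb R^a$, square matrices $V_t$ of order $m_K$, and maps $b_t:\mathbb R^a\to\mathbb R^{m_K}$. Each $b_t(\chi)$ is an affine function of $\chi$ and of $(A_t\chi+c_t)_+\in\mathbb R^g$, for some $A_t,c_t$. The $r$-th *run* is
$$z_0=(x,0)\in\mathbb R^{m_r},\qquad z_t=\big(V_t^{[m_r]}z_{t-1}+b_t(\chi_r)^{[m_r]}\big)_+ .$$

**Lemma 1.** Take a programmed network with $T$ layers and any affine functions $\psi_r:\mathbb R^{m_r}\to\mathbb R$. There is an ordinary network of depth $T+3$ whose sub-model of width $k_r$ outputs $\psi_r(z_T)$, with $z_T$ taken from the $r$-th run.

*Proof.* See Appendix A. ∎

The second lemma describes what added channels can do to a product of matrices.

**Lemma 2.** Let $A_1,\dots,A_H$ be invertible of order $k$, and let $Y$ be invertible of order $k+\Delta$. There are matrices with $V_t^{[k]}=A_t$ and $V_H\cdots V_1=Y$ if and only if
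$$\operatorname{rank}\big(Y^{[k]}-A_H\cdots A_1\big)\le(H-1)\Delta.\tag{2}$$
In particular, they always exist when $H\Delta\ge k+\Delta$.

*Proof.* See Appendix B. ∎

### C. Optimal Depth

The weights of the $r$-th sub-model must determine the first $r$ targets. This gives a lower bound.

**Theorem 1 (Lower bound).** For all widths,
$$H^*(L,\sigma)\ge(L-1)\max_r\frac{\sum_{s\le r}(k_s-\sigma-3)^2}{k_r(k_r+1)}\ge\Big(1-\frac{\sigma+4}{k_1}\Big)^2\Lambda\,(L-1).$$

*Proof.* See Appendix C. ∎

The first construction lets different sub-models apply their nonlinearities at different layers. Each target matrix becomes a product of corners over a window of layers. The windows overlap, but they end at staggered times, so the equations can be solved in order.

**Theorem 2 (Few spare channels).** Let $\mu$ be the largest number of widths in an interval of the form $(k/2,k]$, and let $\sigma=5+\lfloor\log_2(n/k_1)\rfloor$. Then
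$$H^*(L,\sigma)\le\min\{K,2\mu\}\,L+3\le\min\{K,8\Lambda\}\,L+3.$$
For almost every choice of the target weights, the sub-models equal their targets exactly.

*Proof.* See Appendix D. ∎

If $k_1/n\to1$, then $\Lambda/K\to1$, and Theorems 1 and 2 agree to leading order as $n,L\to\infty$. For example, the two widths $n-1$ and $n$ require depth $(2+o(1))L$.

For widths that are spread out, Theorem 2 loses a constant factor. The second construction removes it by using the weight matrices as a shared memory, in which different blocks of one layer are read by different sub-models.

**Theorem 3 (Optimal constant).** There is an absolute constant $C$ such that, for every integer $B\ge1$ and every $\sigma\ge C(n/B+B^3)$,
$$H^*(L,\sigma)\le(\Lambda+CB^3)\,L.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** Fix $d$ and $\alpha^{\min}>0$, and suppose that $\alpha_1\ge\alpha^{\min}$. For all large $K$ there is $\sigma=O(nK^{-1/4})$ such that
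$$H^*(L,\sigma)=\big(1+O(K^{-1/4}+L^{-1})\big)\,\Lambda L.$$

*Proof.* Take $B=\lceil K^{1/4}\rceil$ and $\sigma=\lceil C(n/B+B^3)\rceil$. Since $K\le n$, we have $\sigma=O(nK^{-1/4})$. Apply Theorem 1 with $k_1\ge n\sqrt{\alpha^{\min}}$ and Theorem 3 with $\Lambda\ge\alpha^{\min}K$. ∎

Without nonlinearities, the threshold is governed by the gaps between the widths.

**Theorem 4 (Linear networks).** Let $X_r$ be invertible of order $k_r$. There are $n\times n$ matrices $V_1,\dots,V_H$ with $V_H^{[k_r]}\cdots V_1^{[k_r]}=X_r$ for all $r$ if and only if
$$\operatorname{rank}\big(X_{r+1}^{[k_r]}-X_r\big)\le(H-1)(k_{r+1}-k_r),\qquad1\le r<K.$$
All invertible families occur if and only if $H\ge k_{r+1}/(k_{r+1}-k_r)$ for every $r<K$.

*Proof.* Square factors of an invertible matrix are invertible. Start from any factorization of $X_1$ and apply Lemma 2 to each pair of consecutive widths. The same lemma gives necessity. The last claim follows because the rank on the left is $k_r$ for generic matrices. ∎

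### D. Consequences for the Global Model

So far all weights were ours to choose. We now suppose that the narrower network is given, and choose only the weights of the added channels.

**Theorem 5 (Overwriting).** Let $\Delta=n-k\ge d+1$, $q=\lceil(n-1)/(\Delta-1)\rceil$, $L\ge1$ and $H\ge qL+3$. Fix a network of width $k$ and depth $H$ whose matrices $V_2,\dots,V_H$ are invertible. Every $\varphi\in\mathcal N(n-1,L)$ is a uniform limit of networks of width $n$ that have exactly these weights as their sub-model of width $k$.

*Proof.* Let channel $n$ be the constant $1$ in every layer. Its outgoing weights are free. The full model therefore has arbitrary biases on channels $1,\dots,n-1$ from layer 2 on, and an arbitrary output bias.

In layers 1 and 2, copy $x$ through $d$ of the other new channels. In layer 2, switch off the remaining channels below $n$ by negative biases. The first $n-1$ channels then hold $(0,x,0)$. Pad the first target matrix to a square matrix acting on this vector. After an arbitrarily small perturbation, all $L$ target matrices are invertible.

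Divide layers $3,\dots,H-1$ into $L$ consecutive groups of at least $q$ layers. Since $q(\Delta-1)\ge n-1$, Lemma 2 makes the product over the $l$-th group, on the first $n-1$ channels, equal to the $l$-th target matrix. Within a group, large biases keep all ReLUs affine on the compact set $\mathcal X$, except in the last layer. There the bias cancels the accumulated constant and adds the target bias.

In layer $H$, switch off the old channels and let one new channel compute $\varphi+M\ge0$. The output reads this channel and subtracts $M$. ∎

The added channels carry at most $2n\Delta H$ parameters. The argument of Appendix C thus shows that $2n\Delta H\ge(L-1)(n-4)^2$ is necessary for $n\ge5$. Hence the depth in Theorem 5 has the optimal order.

**Proposition 1.** Let $k=k_{K-1}$, and let $\Delta,H,L$ satisfy the conditions of Theorem 5. Let $F_{\rm full}=\sum_{i:k(i)=n}p_iF_i$. If $\Phi(\boldsymbol w)\le\inf\Phi+\epsilon$, then
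$$F_{\rm full}(f_{\boldsymbol w}^n)\le\inf_{\varphi\in\mathcal N(n-1,L)}F_{\rm full}(\varphi)+\epsilon.$$

*Proof.* Write $\Phi(\boldsymbol w)=\Phi_0(\boldsymbol w)+F_{\rm full}(f^n_{\boldsymbol w})$. The term $\Phi_0$ is a continuous function of the weights of the sub-model of width $k$ alone. Perturb those weights so that the square matrices are invertible, and apply Theorem 5. Letting all perturbations vanish gives $\inf\Phi\le\Phi_0(\boldsymbol w)+F_{\rm full}(\varphi)$ for every $\varphi\in\mathcal N(n-1,L)$. The claim follows. ∎

For example, suppose that the full-width devices use the population squared loss, that their pooled input distribution has full support, and that their pooled regression function lies in $\mathcal N(n-1,L)$. At every minimizer of (1), the global model is then exactly that regression function. This holds whatever data the other devices have, and however small the coefficients of the full-width devices are.

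Proposition 1 does not contradict the convergence theorem of [1], which assumes strong convexity and that shrinking commutes with training. It shows that the link between widths assumed there is not supplied by the architecture.

## V. Numerical Evaluations

Table I evaluates the formulas above on four width profiles. No training experiments are involved. The middle two columns are in layers per target layer.

**Table I. Depth needed for independent sub-models.**

| Widths | $K$ | Load $\Lambda$ | Factor in Theorem 2 | Linear depth (Theorem 4) |
|---|---|---|---|---|
| $n/16,n/8,\dots,n$, as in [4] | 5 | 1.33 | 2 | 2 |
| $0.2n,0.4n,\dots,n$, as in [5] | 5 | 2.2 | 5 | 5 |
| $n-1,\ n$ | 2 | $\approx2$ | 2 | $n$ |
| all integers in $[n/2,n]$, as allowed in [1] | $n/2+1$ | $\approx7n/24$ | $n/2+1$ | $n$ |

In the first row, doubling the depth already makes the sub-models independent. In the third row, linear networks need depth $n$, whereas ReLU networks need a factor of two. In the last row, Corollary 1 gives $H^*=(7/24+o(1))\,nL$ with $O(n^{3/4})$ spare channels.

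## VI. Conclusion

We determined how deep an elastic network must be before its sub-models can be chosen independently. For ReLU networks with many comparable widths, the optimal factor is the load $\Lambda$, as parameter counting predicts. For invertible linear networks, a rank inequality gives the exact answer. We also found a condition under which the optimal global model ignores every narrow device.

The ReLU results concern fully connected networks with scalar output. They place no bound on the size of the weights, and they do not assert that gradient descent finds our constructions. Above the required depth, any agreement between widths has to come from the data, the training dynamics or regularization. It remains open how much agreement a bound on the weight norms enforces.

## Appendix A: Proof of Lemma 1

After a translation, assume that the codes are nonnegative. In layer 1, the first $d$ channels copy $x$, and all other channels equal $1$. Channel $k_s$ of this layer is thus constant, and it belongs to sub-model $r$ exactly when $s\le r$. Given vectors $y_1,\dots,y_K$ and $y_0=0$, give this channel the outgoing weights $y_s-y_{s-1}$. Sub-model $r$ then receives $y_r$ in layer 2.

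In this way, let the first $a+g+1$ channels of layer 2 hold $\beta_r$, $\chi_r$ and $(A_1\chi_r+c_1)_+$. The numbers $\beta_r\ge0$ are chosen below. The other $m_r$ channels hold $z_0$. For $1\le t\le T$, layer $t+2$ copies $\beta_r$ and $\chi_r$, computes $z_t$, and, if $t<T$, computes $(A_{t+1}\chi_r+c_{t+1})_+$. None of these weights depends on $r$.

In layer $T+3$, channel 1 copies $\beta_r$, and channel $k_s$ computes $v_s^\top z_T^{[m_s]}+M$. Choose $v_s\in\mathbb R^{m_s}$ recursively so that the zero-padded sum $v_1+\dots+v_r$ is the linear part of $\psi_r$. Choose $M$ so that these channels are nonnegative in every run.

The output adds channels $1,k_1,\dots,k_K$ and a bias $c$. In sub-model $r$, it has the correct linear part and the constant term $\beta_r+rM+c$. If $c$ is sufficiently negative, some $\beta_r\ge0$ gives the correct constant for each $r$. The numbers $\beta_r$ affect nothing else. ∎

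## Appendix B: Proof of Lemma 2

Partition all matrices into blocks of sizes $k$ and $\Delta$. The difference $(UV)^{[k]}-U^{[k]}V^{[k]}=U_{12}V_{21}$ has rank at most $\Delta$. Necessity of (2) follows by induction.

For sufficiency, let $G_t=\operatorname{diag}(A_t\cdots A_1,I)$ and $G_0=I$. Replacing $V_t$ by $G_t^{-1}V_tG_{t-1}$ and $Y$ by $G_H^{-1}Y$ reduces the problem to $A_t=I$. Put
$$E=Y_{11}-I,\qquad\rho=\operatorname{rank}E,\qquad e=\min\{\rho,\Delta\}.$$
It suffices to find an invertible $V$ with
$$V^{[k]}=I,\qquad\operatorname{rank}\big((YV^{-1})^{[k]}-I\big)\le\rho-e.\tag{3}$$
After $H-1$ such steps, the remaining matrix has corner $I$ and serves as the last factor.

We first choose $P\in\mathbb R^{k\times\Delta}$ such that $E(Y_{11}P-Y_{12})$ has rank $e$. The matrix $Q=[Y_{11},Y_{12}]$ is onto. Hence the columns of $EY_{12}$ span $\operatorname{im}E$ modulo $S=\operatorname{im}(EY_{11})$. Keep $\rho-\dim S$ columns that form a basis modulo $S$. The choice of $P$ adds an arbitrary vector of $S$ to each other column. These columns can thus supply $\min\{\dim S,\Delta-\rho+\dim S\}$ further dimensions, for a total of $e$.

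Let $R=[I,\,Y_{12}-EP]$. Then $Q-R=E[I,P]$ has rank $\rho$, so its kernel $N$ has dimension $k+\Delta-\rho$. The vectors of $\ker R$ have the form $((EP-Y_{12})y,\,y)$, and $Q-R$ maps such a vector to $E(Y_{11}P-Y_{12})y$. Consequently,
$$\dim(N\cap\ker R)=\Delta-e,\qquad\dim RN=k-\rho+e.$$
Choose a right inverse $Z$ of $R$ that maps $RN$ into $N$. Then $QZ-I=(Q-R)Z$ vanishes on $RN$, so its rank is at most $\rho-e$.

Finally, form $V$ by placing below $R$ a matrix with $\Delta$ rows and kernel $\operatorname{im}Z$. Since $RZ=I$, the matrix $V$ is invertible, and $Z$ is the first block column of $V^{-1}$. Thus $V^{[k]}=I$ and $(YV^{-1})^{[k]}=QZ$, which proves (3). ∎

## Appendix C: Proof of Theorem 1

We first show that the values of $\mathcal N(m+3,L)$ at suitable $(L-1)m^2$ points fill an open set. Use two channels to copy $x_1$ and $x_2$, and one channel to accumulate a nonnegative sum. Let $\xi_l=x_1$ for odd $l$ and $\xi_l=x_2$ for even $l$. Fix distinct thresholds $\theta_{l,j}\in(0,1)$. The other $m$ channels compute
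$$h_{l,j}=\Big(\xi_l-\theta_{l,j}+\sum_{i=1}^mW_{l,ji}\,h_{l-1,i}\Big)_+,$$
with no sum for $l=1$. The output is $\varphi_W=\sum_{l,j}h_{l,j}$.

If neither $x_1$ nor $x_2$ is a threshold, then $\varphi_W(x)$ is a polynomial in $W$ near $W=0$, and
$$\frac{\partial\varphi_W(x)}{\partial W_{l,ji}}\Big|_{W=0}=\mathbf 1\{\xi_l>\theta_{l,j}\}\,(\xi_{l-1}-\theta_{l-1,i})_+ .\tag{4}$$
The steps and ramps at the thresholds are linearly independent functions of one variable, as their jumps and changes of slope show. The functions in (4) are distinct products of one such function of $x_1$ and one of $x_2$. They are therefore linearly independent too. Hence there are $(L-1)m^2$ points at which their evaluation matrix is invertible, and the inverse function theorem gives the open set.

Apply this separately to each $s\le r$, with $m=k_s-\sigma-3$. The joint values of the first $r$ targets fill an open subset of $\mathbb R^J$, where $J=(L-1)\sum_{s\le r}(k_s-\sigma-3)^2$.

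The corresponding values of the first $r$ sub-models are a semialgebraic function of the parameters of sub-model $r$. Since $k_r\ge d+2$, there are at most $Hk_r(k_r+1)$ such parameters. A semialgebraic map does not increase dimension, and a semialgebraic set has the same dimension as its closure [17, Sec. 2.8]. Definition 1 requires the closure of the image to contain the open set above. Hence $Hk_r(k_r+1)\ge J$.

The second inequality follows from $k_s-\sigma-3\ge k_s(1-(\sigma+3)/k_1)$ and $k_r/(k_r+1)\ge(1-1/k_1)^2$. ∎

## Appendix D: Proof of Theorem 2

Take an interval $(k/2,k]$ containing $\mu$ widths, the largest being $k_r$. Each of them has $\alpha_s/\alpha_r>1/4$. Hence $\mu\le4\Lambda$, which gives the second inequality.

Put $m_r=k_r-\sigma$. Let $W_{r,l}$ and $h_{r,l}$ be the matrices and hidden vectors of target $r$. We set $h_{r,0}=(x,0)$ and pad $W_{r,1}$ with arbitrary columns, so that every $W_{r,l}$ has order $m_r$.

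*1) Schedule.* We use either $(\kappa,\pi)=(K,1)$ or $(\kappa,\pi)=(\mu,2)$. Give sub-model $r$ the color $c(r)\in\{1,\dots,\kappa\}$ congruent to $r$ modulo $\kappa$. In the first case, each color has one width. In the second case, the definition of $\mu$ gives $k_{r+\mu}\ge2k_r$, and hence $m_{r+\mu}\ge2m_r$.

We build a programmed network with $T=\pi\kappa L$ layers. The *deadlines* of run $r$ are
$$t(r,l)=\pi\big((l-1)\kappa+c(r)\big),\qquad1\le l\le L,$$
and $t(r,0)=0$. We want all corners $V_t^{[m_r]}$ to be invertible, and
$$V_{t(r,l)}^{[m_r]}\cdots V_{t(r,l-1)+1}^{[m_r]}=W_{r,l}.\tag{5}$$

*2) Matrices.* Choose the layers in order, $\pi$ at a time. Each group ends at a deadline of exactly one color. For a run $r$ of that color, (5) prescribes the product of the $\pi$ new corners. Its value $Y_r$ is $W_{r,l}$ times the inverse of the product of the factors already chosen.

If $\pi=1$, take the new matrix to be $\operatorname{diag}(Y_r,I)$.

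If $\pi=2$, we need matrices $U,V$ with $U^{[m_r]}V^{[m_r]}=Y_r$ for all runs of the color. For the narrowest one, take $U=Y_r$ and $V=I$. Suppose that $U_0V_0=X$ has been arranged at order $m$, and that the next prescribed matrix $Y$ has order $m'\ge2m$. Let $E=\binom{I}{0}\in\mathbb R^{(m'-m)\times m}$, and set
$$U=\begin{pmatrix}U_0&(Y_{11}-X)E^\top\\(Y_{21}-E)V_0^{-1}&I\end{pmatrix},\qquad V=U^{-1}Y.\tag{6}$$
Then $U\binom{V_0}{E}=\binom{Y_{11}}{Y_{21}}$. Thus $V$ has corner $V_0$, $U$ has corner $U_0$, and $UV=Y$. After the widest run of the color, pad both matrices with an identity block.

*3) Invertibility.* These formulas are rational in the target matrices. We check them at the point where every $W_{r,l}=I$, by showing inductively that every $V_t$ is unit lower triangular there.

For unit lower triangular matrices, taking a corner commutes with products and inverses. Runs of one color have the same deadlines, so their matrices $Y_r$ are corners of one unit lower triangular matrix. This settles $\pi=1$. For $\pi=2$, it gives $Y_{11}=X$ in (6), so $U$ and $V$ are again unit lower triangular.

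Every determinant that must be nonzero therefore equals $1$ at this point. It follows that the construction succeeds outside the zero set of a nonzero polynomial. By Fubini's theorem, almost every family of targets has a padding outside this set. Such families are dense, which suffices for Definition 1.

*4) Biases.* Let $\chi_r$ consist of $c(r)$ and the indicator vector of the scale $j(r)=\lfloor\log_2(k_r/k_1)\rfloor$. Thus $a=2+\lfloor\log_2(n/k_1)\rfloor$. With $g=2$, we have $a+g+1=\sigma$.

We maintain the following property. From time $t(r,l)$ until just before the next deadline of run $r$,
$$z_t=V_t^{[m_r]}\cdots V_{t(r,l)+1}^{[m_r]}\,h_{r,l}+\text{a constant vector}.\tag{7}$$
At a layer that is not a deadline of run $r$, any sufficiently large bias preserves (7). At a deadline, (5) shows that a suitable bias gives $z_t=h_{r,l+1}$.

If $t$ is no run's deadline, take $b_t=M_t\mathbf 1$ with $M_t$ large. If $t$ is a deadline of color $c$, take
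$$b_t(\chi_r)=y_{t,j(r)}+M_t\,|c(r)-c|\,\mathbf 1.$$
Here $y_{t,j}$ is the zero-padded bias needed by the run of color $c$ and scale $j$. There is at most one such run, and we set $y_{t,j}=0$ if there is none. The number $M_t$ is then chosen large enough for all other runs. The absolute value uses two ReLUs, so Definition 3 is satisfied.

By (7), the final state $z_T$ is an invertible affine image of $h_{r,L}$. Hence $\varphi_r$ is an affine function of $z_T$, and Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

We build a programmed network with $a+g+1=s_0:=C_1B^3$. The absolute integer constant $C_1$ is large enough for the code described below, and unused entries are padding.

*1) Blocks.* Let $u=\lceil n/B\rceil$, and take $C$ so large that $\sigma\ge s_0+4u$. Divide the channels into at most $B$ consecutive blocks of size $u$, the last possibly shorter. Run $r$ has $m_r=k_r-s_0$ channels. It contains the complete blocks $0,1,\dots,B_r$, where $B_r=\lfloor m_r/u\rfloor-1$.

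Block 0 is scratch space. Blocks $1,\dots,D_r$ hold data, where $D_r=B_r-2$, and the last two complete blocks are spare. An incomplete block is always kept at zero. We have $D_ru\ge k_r-\sigma+1$. In particular, $D_r\ge1$ and $B_r\ge3$.

A *position* is a pair $(i,j)$ of distinct positive block indices. Run $r$ contains $N_r=B_r(B_r-1)$ positions. For $s\le r$,
$$\frac{D_s}{\sqrt{N_r}}\le\frac{m_s/u-3}{m_r/u-3}=\frac{k_s-s_0-3u}{k_r-s_0-3u}\le\frac{k_s}{k_r}.$$
Consequently,
$$\sum_{s\le r}D_s^2\le\Lambda N_r.\tag{8}$$

*2) Elementary steps.* Absorb the biases of target $r$ into a constant coordinate, and pad with zeros. The target is then a linear function of $h_L$, where $h_0=(x,1,0)$, $h_l=(W_lh_{l-1})_+$, and each $W_l$ has order $D_ru$.

After an arbitrarily small perturbation, each $W_l$ has a block LDU factorization. Multiplication by $W_l$ is then a sequence of $D_r^2$ *steps* on the data blocks, each of the form
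$$y_i\leftarrow y_i+Gy_j\quad(i\ne j)\qquad\text{or}\qquad y_j\leftarrow Gy_j,\tag{9}$$
with $G\in\mathbb R^{u\times u}$. The sequence of block indices depends only on $D_r$. We call $y_j$ the *source* of the step.

*3) Gated layers.* A gated layer applies a shared linear map and then sets some blocks to zero. A block is kept in run $r$ exactly when a specified integer entry of $\chi_r$ is less than a specified integer threshold. The choice of entry and threshold may depend on the layer and the block, but not on $r$. Blocks that are incomplete or absent in run $r$ are never kept.

A programmed network can simulate gated layers, even though their values have both signs. Let $\gamma_t\in\{0,1\}^{m_K}$ indicate the channels kept at layer $t$. Store the signed state $z_t$ as $z_t+\Omega\gamma_t^{[m_r]}$, and use the bias
$$b_t=-\Omega V_t\gamma_{t-1}+\Omega(2\gamma_t-\mathbf 1).\tag{10}$$
Since $\gamma_{t-1}$ vanishes beyond the width of the run, the preactivation is $V_t^{[m_r]}z_{t-1}+\Omega$ on kept channels and $V_t^{[m_r]}z_{t-1}-\Omega$ on the others. The simulation is exact once $\Omega$ bounds all entries of $V_t^{[m_r]}z_{t-1}$ in absolute value. We choose $\Omega$ last.

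For an ordinary ReLU layer, omit the second term of (10) and store the result without an offset. The first term is omitted whenever the preceding state has no offset. For integers $\chi$ and $\theta$,
$$\mathbf 1\{\chi<\theta\}=(\theta-\chi)_+-(\theta-1-\chi)_+ .$$
Thus $g=4B$ ReLUs suffice for (10).

*4) Moving blocks.* Let $z(i)$ denote block $i$. For a shared scalar $c$, two gated layers perform
$$z(i)\leftarrow z(i)+c\,z(j)\tag{11}$$
in any chosen set of runs that contain both blocks, and leave the data and spare blocks of other runs unchanged. The first layer copies $z(j)$ into block 0, which is kept only in the chosen runs. The second adds $c\,z(0)$ to $z(i)$ and clears block 0. This uses one code entry, besides $B$ entries, common to all such operations, that record which blocks are complete.

The case $i=j$ of (11) scales or erases a block. Four such operations swap two blocks:
$$(y,y')\to(y+y',y')\to(y+y',-y)\to(y',-y)\to(y',y).$$
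Offer the swaps of block 1 with blocks $2,\dots,B_K$ in turn. Every transposition is a product of at most three swaps with block 1. Six passes therefore let each run move any two of its blocks to any two of its locations, and six more passes undo the move.

By moving blocks to locations 1 and 2, each run can also apply (11) to a pair of its own choice. Each of these operations takes $O(B)$ layers and $O(B)$ code entries for all runs together.

*5) Reading the weights.* A *phase* lets each run execute at most one step (9). Fix an integer $M\ge1$ and a small $\delta>0$. An active run holds a *ticket*, consisting of a position $(i,j)$ that it contains and a time $\tau\in\{1,\dots,M\}$. Different runs hold different tickets.

Let $G_\tau(i,j)$ be the matrix needed by the holder of that ticket. Set it to zero if there is no holder, and set $G_{M+1}(i,j)=0$. Let $R_\tau$ have the block $G_\tau(i,j)-G_{\tau+1}(i,j)$ at each position $(i,j)$, and zeros elsewhere.

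Each active run first multiplies its source $y$ by $1/\delta$ and moves it to location $j$. It also erases a spare block and moves it to location $i$. All runs then pass through $M$ gated layers with matrices
$$I+\delta^2R_1,\ \dots,\ I+\delta^2R_M.$$
The holder of a ticket with time $\tau$ sets its block $i$ to zero in the first $\tau-1$ of these layers and keeps it afterwards. All its other complete blocks are kept, and inactive runs keep all complete blocks. These gates need only $B$ code entries, since the threshold can be the index of the layer within the phase.

In the following estimates, the constants are independent of $\delta$ and uniform over bounded starting states. The state has norm $O(1/\delta)$ throughout, so each layer changes each kept block by $O(\delta)$. Block $j$ therefore equals $y/\delta+O(\delta)$, and all other blocks are $O(1)$. At the end, block $i$ holds
$$\delta\sum_{\tau'=\tau}^M\big(G_{\tau'}(i,j)-G_{\tau'+1}(i,j)\big)y+O(\delta^2)=\delta\,G_\tau(i,j)\,y+O(\delta^2).$$

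The run now multiplies block $i$ by $1/\delta$ and block $j$ by $\delta$, and undoes the move. Its spare block holds $Gy+O(\delta)$, and its data have changed by $O(\delta)$. It completes (9) by adding the spare block to the destination. For a step of the second kind, it erases the destination first. Inactive runs change by $O(\delta^2)$.

A phase thus executes all its steps with error $O(\delta)$. It uses $M+O(B)$ layers and $O(B)$ code entries.

*6) Assigning tickets.* Use $P=B^2$ phases per target layer, with $M=\lceil\Lambda/P\rceil$. Number the positions from 0 in order of increasing $\max\{i,j\}$. Run $r$ then contains exactly the first $N_r$ positions.

Hand out the integers $\nu=0,1,2,\dots$ in order, giving $D_1^2$ of them to run 1, the next $D_2^2$ to run 2, and so on. Associate with $\nu$
$$\text{phase }\nu\bmod P,\qquad\text{time }1+\big(\lfloor\nu/P\rfloor\bmod M\big),\qquad\text{position }\lfloor\nu/(PM)\rfloor.$$
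Different integers give different triples. Run $r$ receives at most $P$ consecutive integers, so its tickets lie in different phases. By (8), each of its integers satisfies $\nu<\Lambda N_r\le PMN_r$, so it contains the assigned position. It executes its $D_r^2$ steps in the order in which its phases occur.

*7) Total cost.* One initial layer places $(x,1,0)$ in the data blocks. For each target layer, perform the $P$ phases and then one ordinary ReLU layer with the identity matrix. The tickets and block indices are the same for every target layer, so the same code is reused. Its length is $P\cdot O(B)=O(B^3)$, as required. The number of layers per target layer is
$$P\big(M+O(B)\big)+1\le\Lambda+O(B^3).$$

The number of phases does not depend on $\delta$. The ideal steps (9) and the ReLU are Lipschitz with constants independent of $\delta$. Hence the final data of run $r$ equal $h_L+O(\delta)$, uniformly on $\mathcal X$. Apply Lemma 1, let $\delta\to0$, and enlarge $C$ to absorb the four additional layers. ∎
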